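# Robust Deep Learning without Concavity: Sparse Costates and Tight Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training fits a neural network to worst-case perturbations of its inputs. Viewing the network as a controlled dynamical system leads to the YOPO algorithm, in which the adversary reuses a frozen costate. Seidman, Fazlyab, Preciado and Pappas proved that YOPO approaches stationarity up to a residual error, provided the loss is strongly concave in the perturbation. Standard networks violate this hypothesis. We remove both the hypothesis and the residual error for norm-bounded networks with smooth coordinatewise activations, by changing how the adversary is initialized. For any convex perturbation set of fixed Euclidean radius, the method finds an $\epsilon$-stationary point of the true robust loss in $w^{O(\epsilon^{-4})}$ propagations, where $w$ counts the neurons. On Euclidean balls the cost falls to $2^{O(\epsilon^{-4}\log(1/\epsilon))}$ times a fixed polynomial in the network size. The exponent $4$ is optimal under the Exponential Time Hypothesis.

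## 1. Introduction

A small change to the input of an accurate neural network can change its prediction (Szegedy et al., 2014). The standard defense is to minimize the worst-case loss over a set of perturbations (Madry et al., 2018). This is expensive, since every step of the adversary needs a backpropagation. The YOPO-$m$-$n$ algorithm of Zhang et al. (2019) lowers the cost by computing the costate $m$ times per example and reusing it for $n$ steps each time.

Seidman et al. (2020) proved that $N$ parameter updates of YOPO give

$$\frac1N\sum_k\mathbb E\|\nabla\mathcal R(\theta^k)\|^2\le4\sigma\sqrt{\frac{L\Delta}N}+C_1\Big(1-\frac{\mu}{L_{\eta\eta}}\Big)^{mn+1}+C_2(n-1)^2,\tag{1}$$

where $\mathcal R$ is the robust loss. The last term persists as $N,m\to\infty$. More seriously, the loss must be $\mu$-strongly concave in the perturbation for every $\theta$. In a multilayer perceptron this fails whenever the first weight matrix has a nontrivial kernel. Strong concavity also underlies the analyses of Sinha et al. (2018) and Wang et al. (2019), and the near-optimal finite-sum rates of Zhou (2026).

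Less is known without concavity. Jin et al. (2020) prove convergence given an oracle for the inner global maximum. Gao et al. (2019) control, for very wide networks, the loss against the attack used in training. Singla and Feizi (2020) compute exact attacks when a curvature-based certificate is tight. The closest result is that of Ostrovskii et al. (2021), who reach $\epsilon$-stationarity efficiently on Euclidean balls of radius $r=O(\epsilon^{2/3})$. At a fixed radius this leaves an error of order $r^{3/2}$. For general smooth min-max problems, even first-order equilibria require exponentially many queries (Bernasconi et al., 2026).

In this paper we reach any accuracy at any fixed radius by using the compositional structure of the network. We show that the input gradient at every perturbation differs from the clean gradient by an $\ell_1$-bounded combination of fixed vectors, one per neuron. A bounded number of frozen-costate steps, each with an impulse at one neuron, therefore comes close to the adversary's *global* maximum. To our knowledge this gives the first convergence guarantee for the true robust loss of such networks, without concavity, whose cost is polynomial in the dimension and width for every fixed radius and accuracy. We prove that its dependence on the accuracy is essentially optimal. In the strongly concave case we also remove the last term of (1).

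Several ideas are borrowed. Covering arguments based on online mistake bounds appear in Zhang (2002), and enumeration of sparse combinations in Barman (2015). Functions with a low-complexity set of gradients are studied by Chatterjee and Dembo (2016). Liu et al. (2020) use the diagonal structure of activations to bound network Hessians. Our analysis of the parameter updates follows Davis and Drusvyatskiy (2019) and Jin et al. (2020).

**Preliminaries and Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the entrywise product, and $\Pi_{\mathcal X}$ for projection onto a closed convex set. If $x^+=\Pi_{\mathcal X}(x+\alpha g)$, then for all $y\in\mathcal X$,

$$2\alpha\langle g,y-x^+\rangle\le\|y-x\|^2-\|y-x^+\|^2-\|x^+-x\|^2.\tag{2}$$

The *size* of a network is the number of entries in its weight matrices. Upper bounds on running time count arithmetic operations and evaluations of the activation, the loss and their derivatives.

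## 2. The Robust Training Problem

Let $F(\cdot,\theta):\mathbb R^d\to\mathbb R^{d_y}$ be a network whose parameters lie in a closed convex set $\Theta$, possibly the whole space. The perturbation set $\mathcal X$ is compact and convex, contains $0$, and lies in the Euclidean ball of radius $r>0$ about $0$. Given data $(x_{0,i},y_i)_{i\le S}$ and a loss $\Phi$, we minimize

$$\mathcal R(\theta)=\frac1S\sum_{i=1}^S\max_{\eta\in\mathcal X}\mathcal A_i(\eta,\theta),\qquad\mathcal A_i(\eta,\theta)=\Phi(F(x_{0,i}+\eta,\theta),y_i).$$

Set $\Delta=\mathcal R(\theta^0)-\inf_\Theta\mathcal R<\infty$. The *gap* of a perturbation $\eta$ is $\max_{\mathcal X}\mathcal A_i(\cdot,\theta)-\mathcal A_i(\eta,\theta)$.

Without concavity, $\mathcal R$ need not be differentiable. As is standard, we measure stationarity through the Moreau envelope

$$\mathcal M(\theta)=\min_{\vartheta\in\Theta}\ \mathcal R(\vartheta)+L_{\theta\theta}\|\vartheta-\theta\|^2,$$

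where $L_{\theta\theta}>0$ bounds the smoothness of $\mathcal A_i$ in $\theta$. The minimizer $\hat\theta$ is unique, and $\nabla\mathcal M(\theta)=2L_{\theta\theta}(\theta-\hat\theta)$ is a subgradient of the constrained robust loss at $\hat\theta$ (Davis and Drusvyatskiy, 2019). We call $\theta\in\Theta$ *$\epsilon$-stationary* if $\|\nabla\mathcal M(\theta)\|\le\epsilon$.

## 3. A Costate Impulse Algorithm

Fix an example and drop its index. We consider networks with dynamics

$$x_{t+1}=f_t(x_t)=P_tx_t+Q_t\varphi(z_t)+b'_t,\qquad z_t=W_tx_t+b_t,\qquad t=0,\dots,T-1.\tag{3}$$

The activation $\varphi$ acts coordinatewise, and the matrices and biases depend on $\theta$. This form covers fully connected, convolutional and residual layers. The coordinates of the $z_t$ are the *neurons*. Let $w$ be their number plus $d_y$.

A superscript $\eta$ marks the trajectory started at $x_0+\eta$. The Jacobians and costates along it are

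$$J_t^\eta=P_t+Q_t\operatorname{diag}(\varphi'(z_t^\eta))W_t,\qquad p_T^\eta=\nabla\Phi(x_T^\eta),\qquad p_t^\eta=(J_t^\eta)^\top p_{t+1}^\eta.$$

Our sign convention is opposite to that of Seidman et al., so that $\nabla_\eta\mathcal A=p_0^\eta$. Round $j$ of YOPO freezes the costate at $\eta^{j,0}$ and runs

$$\eta^{j,\ell+1}=\Pi_{\mathcal X}\big[\eta^{j,\ell}+\alpha\,(J_0^{\eta^{j,\ell}})^\top p_1^{\eta^{j,0}}\big],\quad\ell=0,\dots,n-1,\qquad\eta^{j+1,0}=\eta^{j,n}.\tag{4}$$

We keep these updates and replace their random starting point. Let $\bar p=p_0^0$ be the clean input gradient, and let $D_t=J_{t-1}^0\cdots J_0^0$, with $D_0=I$. With $\kappa$ and $\Lambda$ from Assumption 2 below, define the *atoms* $u_1,\dots,u_w\in\mathbb R^d$ as the rows of

$$\frac{W_tD_t}{\kappa\|W_t\|}\quad(t<T)\qquad\text{and}\qquad\frac{D_T}\kappa,\tag{5}$$

with $0/0=0$. An atom is the response of the input costate to an impulse at one neuron or output, so it costs one backward pass along the clean trajectory.

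Given an integer $q\ge1$, the *impulse tree* has $q$ levels. Its root is any $\xi_0\in\arg\max_{\xi\in\mathcal X}\langle\bar p,\xi\rangle$. The children of a node $\xi$ are

$$\Pi_{\mathcal X}\big[\xi+h(\bar p\pm\Lambda r\,u_a)\big],\qquad a=1,\dots,w,\qquad h=\frac2{\Lambda\sqrt q}.\tag{6}$$

The tree has at most $2(2w)^{q-1}$ nodes.

> **Algorithm 1: YOPO-$m$-$n$ with costate impulses**
>
> For $k=0,\dots,N-1$:
> 1. Draw a uniformly random mini-batch $\mathcal B$ of size $B$.
> 2. For each $i\in\mathcal B$, build the impulse tree at $\theta^k$. Let $\eta_i^{0,0}$ be a node of largest loss.
> 3. For each $i\in\mathcal B$, run $m$ rounds of (4), obtaining $\hat\eta_i=\eta_i^{m,0}$.
> 4. Set $\theta^{k+1}=\Pi_\Theta\big[\theta^k-\frac\gamma B\sum_{i\in\mathcal B}\nabla_\theta\mathcal A_i(\hat\eta_i,\theta^k)\big]$.

## 4. Convergence Analysis without Concavity

We first show that the impulse tree contains a nearly global maximizer, and then that the frozen-costate rounds cannot spoil it. The parameter update thus has an inexact oracle whose error we control. Proofs are in the appendix.

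**Assumption 1.** On $\mathcal X\times\Theta$, each $\nabla_\theta\mathcal A_i$ is $L_{\theta\theta}$-Lipschitz in $\theta$ and $L_{\theta\eta}$-Lipschitz in $\eta$. Each $\nabla_\eta\mathcal A_i$ is $L_{\eta\eta}$-Lipschitz in $\eta$, and $\|(J_0^\eta)^\top(p_1^{\eta'}-p_1^\eta)\|\le\beta\|\eta'-\eta\|$.

These conditions follow from the Lipschitz assumption of Seidman et al. They establish the Lipschitz continuity of $p_1^\eta$ while proving their costate lemma. The next assumption replaces strong concavity.

**Assumption 2.** The network has the form (3), with $|\varphi'|\le1$ and $\varphi'$ $1$-Lipschitz. For all $\theta\in\Theta$, every composition of consecutive layers is $\kappa$-Lipschitz, with $\kappa\ge1$, and $\sum_t\|Q_t\|\|W_t\|^2\le\omega$. The loss satisfies $\|\nabla\Phi\|\le K$ and $\|\nabla\Phi(x)-\nabla\Phi(x')\|_1\le K\|x-x'\|$. We set

$$\Lambda=K\kappa^2(1+\kappa\omega).$$

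This admits tanh, sigmoid, softplus and ELU activations. It admits cross-entropy with $K=\sqrt2$ for any number of classes. The constant $\Lambda$ involves neither the width nor the input dimension. For residual networks with $P_t=I$, $\|Q_t\|\le1/T$ and $\|W_t\|\le1$, we may take $\kappa=e$ and $\omega=1$ at every depth.

**Assumption 3.** The clean stochastic gradient $\frac1B\sum_{i\in\mathcal B}\nabla_\theta\mathcal A_i(0,\theta)$ has variance at most $\sigma^2$. We write $\bar\sigma^2=\sigma^2+4L_{\theta\eta}^2r^2$.

All three assumptions hold for a tanh or ELU multilayer perceptron with cross-entropy loss and norm-bounded inputs, if $\Theta$ bounds the norms of the weights and biases. The constants are then independent of the width. Indeed, the gradient in $W_t$ is $(\varphi'(z_t)\odot Q_t^\top p_{t+1})x_t^\top$, a product of bounded Lipschitz factors.

Our first lemma is the structural fact on which the rest depends.

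**Lemma 1.** Under Assumption 2, the atoms have norm at most $1$. For every $\eta$ there are coefficients $c_a$ with

$$\nabla_\eta\mathcal A(\eta,\theta)=\bar p+\sum_{a=1}^wc_au_a,\qquad\sum_a|c_a|\le\Lambda\|\eta\|.$$

Moreover, one may take $L_{\eta\eta}=\beta=\Lambda$ in Assumption 1.

Smoothness alone would confine the gradient to a Euclidean ball, which takes exponentially many points to cover. Lemma 1 confines it to a known polytope with at most $2w$ vertices.

**Theorem 2.** Under Assumption 2, some node of the impulse tree has gap at most $2\Lambda r^2/\sqrt q$.

Next we treat the frozen costate. Its error is proportional to the distance moved within the round, and that movement increases the loss by enough to pay for it. This way of handling delays is classical (Bertsekas and Tsitsiklis, 1989).

**Lemma 3.** Under Assumption 1, let $\alpha\le1/(L_{\eta\eta}+n\beta)$. Then no round of (4) decreases the loss. If $\mathcal A$ is also $\mu$-strongly concave on $\mathcal X$, then from any start in $\mathcal X$ the gap after $m\ge1$ rounds is at most

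$$\mathcal E(m,n)=\frac{12r^2}{\alpha n}\Big(1-\frac{\alpha n\mu}{36+2\alpha n\mu}\Big)^{m-1}.$$

These results lead to the main theorem.

**Theorem 4 (Convergence without concavity).** Under Assumptions 1–3, let $\alpha\le1/(L_{\eta\eta}+n\beta)$ and

$$\gamma=\min\Big\{\frac1{3L_{\theta\theta}},\sqrt{\frac\Delta{3L_{\theta\theta}\bar\sigma^2N}}\Big\}.$$

For all $m,n,q\ge1$, Algorithm 1 satisfies

$$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla\mathcal M(\theta^k)\|^2\le14\bar\sigma\sqrt{\frac{L_{\theta\theta}\Delta}N}+\frac{12L_{\theta\theta}\Delta}N+8L_{\theta\theta}\delta,\qquad\delta=\frac{2\Lambda r^2}{\sqrt q}.\tag{7}$$

More generally, the inequality holds for any $\delta$ if step 2 is replaced by a per-example procedure with gap at most $\delta$.

Every term of (7) tends to zero as $N,q\to\infty$, with $r$, $m$ and $n$ fixed. Take $N=O(\epsilon^{-4})$ and $q=O(1+L_{\theta\theta}^2\Lambda^2r^4\epsilon^{-4})$. By Markov's inequality, a uniformly chosen iterate is then $\epsilon$-stationary with probability at least $2/3$. With the constants and $B,m,n$ fixed, this takes $w^{O(\epsilon^{-4})}$ propagations and projections.

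On Euclidean balls the width can be separated from the accuracy. Each atom interacts appreciably with only a few others, so most of the tree is redundant.

**Theorem 5.** Suppose Assumption 2 holds, $\|Q_t\|,\|W_t\|\le\kappa$, and $\mathcal X$ is the Euclidean ball of radius $r$. For $q\ge2$, a perturbation with gap at most $2\Lambda r^2/\sqrt q+O(1/q)$ can be found in time $q^{O(q)}\operatorname{poly}(\mathrm{size})$. The constants depend only on $T,\kappa,\omega,K,r,d_y$, and the degree of the polynomial is absolute. Hence, with the constants of Assumptions 1 and 3 and $\Delta,B,m,n$ also fixed, an $\epsilon$-stationary point can be found with probability $2/3$ in time

$$2^{O(\epsilon^{-4}\log(1/\epsilon))}\operatorname{poly}(\mathrm{size}),\qquad\epsilon\le\tfrac12.$$

The dependence on $\epsilon$ is severe, and for $r=O(\epsilon^{2/3})$ the method of Ostrovskii et al. is much faster. In general, however, it cannot be avoided. We use the randomized Exponential Time Hypothesis (ETH) in the following equivalent form (Impagliazzo et al., 2001): no bounded-error algorithm decides 3SAT with $s$ clauses in time $2^{o(s)}$.

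**Theorem 6.** Consider ELU networks with $T=S=d_y=r=L_{\theta\theta}=1$, for which $\Delta$, the norms of the weights, and the constants of Assumptions 1–3 are at most a suitable absolute constant. An algorithm must return an $\epsilon$-stationary point with probability $2/3$.

(a) Let $\mathcal X$ be the unit ball or the cube $[-d^{-1/2},d^{-1/2}]^d$. Under ETH, no algorithm runs in time $\mathrm{size}^{O(\epsilon^{-4+c})}$, for any $c\in(0,4)$.

(b) If ELU is replaced by ReLU, so that smoothness in the input is dropped, the problem is NP-hard for an absolute constant $\epsilon$.

(c) On the unit ball, an algorithm that sees only values and gradients of $\mathcal A$ on $\mathcal X\times\Theta$ needs at least $e^{d/8}/3$ queries for $\epsilon=1/20$.

Part (a) matches Theorems 4 and 5. Parts (b) and (c) show that the smooth activation and the access to hidden neurons are both necessary. Part (c) is the classical hidden-cap argument.

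Finally, we return to the setting of (1). Here neither the impulse tree nor the form (3) is needed.

**Theorem 7.** Let $\Theta$ be the whole space and let Assumption 1 hold. As in Seidman et al., suppose that each $\mathcal A_i$ is $\mu$-strongly concave in $\eta$, that $\nabla_\eta\mathcal A_i$ is $L_{\eta\theta}$-Lipschitz in $\theta$, and that the mini-batch gradient of $\mathcal R$ has variance at most $\sigma^2$. Put $L=L_{\theta\theta}+L_{\theta\eta}L_{\eta\theta}/\mu$. With $\alpha\le1/(L_{\eta\eta}+n\beta)$, $\gamma=\min\{1/L,\sqrt{\Delta/(L\sigma^2N)}\}$ and arbitrary starting perturbations, YOPO-$m$-$n$ satisfies

$$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla\mathcal R(\theta^k)\|^2\le4\sigma\sqrt{\frac{L\Delta}N}+\frac{2L\Delta}N+\frac{4L_{\theta\eta}^2}\mu\,\mathcal E(m,n).$$

The error now vanishes geometrically in $m$ for every $n$. A restriction on $\alpha n\beta$ is necessary. With an identity first layer and $\mathcal A=-\beta\eta^2/2$ on $[-r,r]$, a round maps $\eta$ to $\Pi_{\mathcal X}[(1-\alpha n\beta)\eta]$. This does not approach $0$ when $\alpha n\beta\ge2$.

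## 5. Conclusion

Smooth coordinatewise activations confine the input costates of a norm-bounded network to a small polytope. This fact can replace strong concavity in the analysis of robust training. It gives convergence for the true robust loss at any fixed radius, with an accuracy exponent that is optimal under ETH. These are worst-case complexity results, and we make no claim that exhaustive search of the impulse tree is practical. It remains open whether the exponent improves on Euclidean balls for activations with more derivatives, and whether attention layers admit a version of Lemma 1.

## 6. Appendix

We suppress $i$ and $\theta$ whenever they are fixed.

### Proof of Lemma 1

Assumption 2 gives $\|D_t\|\le\kappa$, $\|x_t^\eta-x_t^0\|\le\kappa\|\eta\|$ and $\|p_t^\eta\|\le\kappa K$. In particular, each matrix in (5) has norm at most $1$.

Write the costate recursion around the clean trajectory:

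$$p_t^\eta=(J_t^0)^\top p_{t+1}^\eta+W_t^\top e_t,\qquad e_t=\big(\varphi'(z_t^\eta)-\varphi'(z_t^0)\big)\odot Q_t^\top p_{t+1}^\eta.$$

Unrolling it and using $\bar p=D_T^\top p_T^0$ gives

$$p_0^\eta-\bar p=D_T^\top(p_T^\eta-p_T^0)+\sum_{t<T}(W_tD_t)^\top e_t.\tag{8}$$

By Cauchy–Schwarz,

$$\|e_t\|_1\le\|z_t^\eta-z_t^0\|\,\|Q_t^\top p_{t+1}^\eta\|\le K\kappa^2\|Q_t\|\|W_t\|\|\eta\|.$$

Also $\|p_T^\eta-p_T^0\|_1\le K\kappa\|\eta\|$. With the scaling in (5), the coefficients of the atoms in (8) have $\ell_1$ norm at most $(K\kappa^2+K\kappa^3\omega)\|\eta\|=\Lambda\|\eta\|$.

The same computation can be centered at any $\eta$ and evaluated at any $\eta'$. It gives $\|p_0^{\eta'}-p_0^\eta\|\le\Lambda\|\eta'-\eta\|$. The vector $(J_0^\eta)^\top(p_1^{\eta'}-p_1^\eta)$ is the same expansion without its $t=0$ term, so it obeys the same bound. ∎

### Proof of Theorem 2

Let $\eta^\star$ be a global maximizer. We follow one path from the root. At $\xi_s$, choose $v_s\in\{\pm u_a\}$ maximizing $\langle v_s,\eta^\star-\xi_s\rangle$. Put $g_s=\bar p+\Lambda rv_s$ and $\xi_{s+1}=\Pi_{\mathcal X}(\xi_s+hg_s)$. Then $\xi_0,\dots,\xi_{q-1}$ are nodes of the tree.

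The segment from $\xi_s$ to $\eta^\star$ lies in $\mathcal X$. The mean value theorem and Lemma 1 therefore give

$$\mathcal A(\eta^\star)-\mathcal A(\xi_s)\le\langle g_s,\eta^\star-\xi_s\rangle.$$

Split $\eta^\star-\xi_s$ at $\xi_{s+1}$. Apply (2) to the first part and Young's inequality to $\Lambda r\langle v_s,\xi_{s+1}-\xi_s\rangle$. The right side is at most

$$\frac{\|\eta^\star-\xi_s\|^2-\|\eta^\star-\xi_{s+1}\|^2}{2h}+\frac{h\Lambda^2r^2}2+\langle\bar p,\xi_{s+1}-\xi_s\rangle.$$

Sum over $s<q$. The choice of the root gives $\langle\bar p,\xi_q-\xi_0\rangle\le0$, and $\|\eta^\star-\xi_0\|\le2r$. So the $q$ gaps sum to at most

$$\frac{2r^2}h+\frac{qh\Lambda^2r^2}2=2\Lambda r^2\sqrt q,$$

and the smallest is at most $2\Lambda r^2/\sqrt q$. ∎

### Proof of Lemma 3

Fix a round, and write $\eta_\ell=\eta^{j,\ell}$ and $d_\ell=\eta_{\ell+1}-\eta_\ell$. The update direction is $\nabla\mathcal A(\eta_\ell)+e_\ell$, where $\|e_\ell\|\le\beta\|\eta_\ell-\eta_0\|$. Smoothness and (2) with $y=\eta_\ell$ give

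$$\mathcal A(\eta_{\ell+1})-\mathcal A(\eta_\ell)\ge\Big(\frac1\alpha-\frac{L_{\eta\eta}}2\Big)\|d_\ell\|^2-\|e_\ell\|\|d_\ell\|\ge-\frac\alpha2\|e_\ell\|^2.\tag{9}$$

For $s\le n$,

$$\sum_{\ell<s}\|e_\ell\|\|d_\ell\|\le\beta\sum_{\ell'<\ell<s}\|d_{\ell'}\|\|d_\ell\|\le\frac{n\beta}2\sum_{\ell<s}\|d_\ell\|^2.$$

Summing the first inequality in (9) and using the bound on $\alpha$ yields

$$\mathcal A(\eta_s)-\mathcal A(\eta_0)\ge\frac1{2\alpha}\sum_{\ell<s}\|d_\ell\|^2\ge0.\tag{10}$$

This proves the first claim.

Now assume strong concavity. Let $\delta_j$ be the gap of $\eta^{j,0}$, and put $X=\max_\ell\|\eta_\ell-\eta_0\|$ and $Y=\max_\ell\|\eta_\ell-\eta^\star\|$. Concavity, smoothness and (2) give

$$\mathcal A(\eta^\star)-\mathcal A(\eta_{\ell+1})\le\frac{\|\eta^\star-\eta_\ell\|^2-\|\eta^\star-\eta_{\ell+1}\|^2}{2\alpha}+\beta XY.$$

Average over $\ell<n$. The numerators telescope to at most $2XY$, and $\beta\le1/(\alpha n)$. Thus some iterate has gap at most $2XY/(\alpha n)$. By (9), the later steps lose at most $\alpha n\beta^2X^2/2\le XY/(\alpha n)$, where we used $X\le2Y$. Hence

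$$\delta_{j+1}\le3XY/(\alpha n).$$

Since $X,Y\le2r$, we get $\delta_1\le12r^2/(\alpha n)$.

By (10), $X^2\le2\alpha n(\delta_j-\delta_{j+1})$. By (10) and strong concavity, $Y^2\le2\delta_j/\mu$. If $\delta_j>0$, the relative decrease $x=1-\delta_{j+1}/\delta_j$ therefore satisfies

$$1-2x\le(1-x)^2\le\frac{36x}{\alpha n\mu}.$$

So $x\ge\alpha n\mu/(36+2\alpha n\mu)$, which gives the stated rate. ∎

### Proof of Theorem 4

By Theorem 2 and Lemma 3, each $\hat\eta_i$ has gap at most $\delta$. Condition on $\theta=\theta^k$. Write $\rho=L_{\theta\theta}$ and $v=\theta-\hat\theta$, and let $g$ be the averaged gradient in step 4.

Apply Danskin's theorem to the problem defining $\hat\theta$. It gives a vector $\hat g=\frac1S\sum_i\hat g_i$, where $\hat g_i$ is a convex combination of gradients $\nabla_\theta\mathcal A_i(\eta,\hat\theta)$ at maximizers $\eta$, such that $2\rho v-\hat g$ is normal to $\Theta$ at $\hat\theta$. Thus $\hat\theta=\Pi_\Theta(\hat\theta+2\rho\gamma v-\gamma\hat g)$. Since projections are nonexpansive,

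$$\|\theta^{k+1}-\hat\theta\|^2\le\|(1-2\rho\gamma)v-\gamma(g-\hat g)\|^2.\tag{11}$$

Smoothness in $\theta$ and the gap bound give

$$\mathcal R(\hat\theta)\ge\mathcal R(\theta)-\delta-\langle\mathbb Eg,v\rangle-\tfrac\rho2\|v\|^2,\qquad\mathcal R(\theta)\ge\mathcal R(\hat\theta)+\langle\hat g,v\rangle-\tfrac\rho2\|v\|^2.$$

Adding these, $\langle\mathbb Eg-\hat g,v\rangle\ge-\delta-\rho\|v\|^2$.

The vector $g$ is within $L_{\theta\eta}r$ of the clean mini-batch gradient at $\theta$. Likewise, $\hat g$ is within $L_{\theta\eta}r$ of the clean full gradient at $\hat\theta$. Hence

$$\mathbb E\|g-\hat g\|^2\le3\bar\sigma^2+3\rho^2\|v\|^2.$$

Expand (11). The coefficient of $\|v\|^2$ is at most $1-2\rho\gamma+3\rho^2\gamma^2\le1-\rho\gamma$, so

$$\mathbb E\|\theta^{k+1}-\hat\theta\|^2\le(1-\rho\gamma)\|v\|^2+2\gamma\delta+3\gamma^2\bar\sigma^2.$$

Since $\mathcal M(\theta^{k+1})\le\mathcal R(\hat\theta)+\rho\|\theta^{k+1}-\hat\theta\|^2$ and $\nabla\mathcal M(\theta)=2\rho v$,

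$$\mathbb E\mathcal M(\theta^{k+1})\le\mathcal M(\theta)-\frac\gamma4\|\nabla\mathcal M(\theta)\|^2+2\rho\gamma\delta+3\rho\gamma^2\bar\sigma^2.$$

Sum over $k$ and use $\mathcal M(\theta^0)-\inf\mathcal M\le\Delta$. The left side of (7) is at most $4\Delta/(\gamma N)+12\rho\gamma\bar\sigma^2+8\rho\delta$. Substituting $\gamma$ and using $8\sqrt3<14$ proves (7). ∎

### Proof of Theorem 5

The argument adapts bounded-degree techniques from parameterized algorithms (see Cai et al., 2006). We split a good perturbation into pieces that barely interact, and show that a short list of pieces can stand in for all of them.

*Step 1: a sparse solution.* Add the atom $u_0=\bar p/\|\bar p\|$, with $u_0=0$ if $\bar p=0$, and take $\xi_0=ru_0$. Projection onto the ball multiplies by a scalar in $(0,1]$, and $\|\bar p\|\le\Lambda$. So the node in Theorem 2 is a combination of at most $q$ atoms, with coefficients bounded by $\bar c=3(1+r)q$.

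Round these coefficients toward zero onto the grid $q^{-2}\mathbb Z\cap[-\bar c,\bar c]$. This moves the point by at most $1/q$. Since $\mathcal A$ is $K\kappa$-Lipschitz on $\mathbb R^d$, the resulting $\xi$ satisfies

$$\|\xi\|\le r+1/q,\qquad\mathcal A(\xi)\ge\max_{\mathcal X}\mathcal A-2\Lambda r^2/\sqrt q-O(1/q).\tag{12}$$

*Step 2: the interaction graph.* Let $\zeta(\eta)$ stack the deviations $z_t^\eta-z_t^0$, and let $y(\eta)=x_T^\eta-x_T^0$. For a neuron $a$ with clean value $z_a^0$, put

$$\psi_a(s)=\varphi(z_a^0+s)-\varphi(z_a^0)-\varphi'(z_a^0)s.$$

This function is $2$-Lipschitz and satisfies

$$|\psi_a(s)|\le s^2/2,\qquad|\psi_a(s+s')-\psi_a(s)-\psi_a(s')|\le|ss'|.\tag{13}$$

Unrolling $x_{t+1}^\eta-x_{t+1}^0=J_t^0(x_t^\eta-x_t^0)+Q_t\psi(\zeta_t)$ gives

$$\zeta=U\eta+V\psi(\zeta),\qquad y=D_T\eta+V'\psi(\zeta).\tag{14}$$

The matrices $U,V,V'$ are computable in polynomial time and have norm $O(1)$. Row $a$ of $U$ is an $O(1)$ multiple of $u_a$, and $V$ maps each layer only to later layers. The Gram matrix of the atoms has norm at most $T+2$.

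Let $\tau=q^{-c}$, with the constant $c$ chosen in Step 3. Define the *footprint* of an atom $a$ as follows. Start with $a$ and all $a'$ such that $|\langle u_a,u_{a'}\rangle|\ge\tau$. Then repeatedly add any neuron $a''$ with $|V_{a''a'}|\ge\tau$ for some neuron $a'$ already included.

A row or column of a matrix of norm $O(1)$ has $O(\tau^{-2})$ entries of magnitude at least $\tau$. Paths through $V$ have fewer than $T$ steps. So for some $E=q^{O(1)}$, every footprint has at most $E$ elements and every index lies in at most $E$ footprints. Join two atoms when their footprints meet. This graph has degree at most $E^2$.

A *piece* of size $s\le q$ is a connected set of $s$ atoms together with grid coefficients. We also regard it as the vector $\pi=\sum c_au_a$. Its footprint is the union of those of its atoms. By walking around a spanning tree, one sees that a given atom lies in at most $E^{4(s-1)}$ connected sets of size $s$. Hence a given index lies in the footprints of at most $G^s$ pieces of size $s$, where $G=E^4(2\bar cq^2+1)=q^{O(1)}$.

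*Step 3: additivity.* The constants in this step do not depend on $c$. A piece has $\sum|c_a|=O(q^2)$, and so $\|\zeta(\pi)\|=O(q^2)$. Let $a$ be a neuron of layer $t$ outside its footprint. Let $b$ be the largest $|\zeta_{a'}(\pi)|$ over neurons of earlier layers outside the footprint, with $b=0$ if there are none. Split row $a$ of $V$ according to the footprint. Then (13) and (14) give

$$|\zeta_a|\le O(\tau q^2)+\tau\|\zeta\|^2+O(\|\zeta\|\,b).$$

By induction on $t$, we have $|\zeta_a(\pi)|\le\tau q^{O(1)}$ outside the footprint.

Now take at most $q$ pieces $\pi_l$ with pairwise disjoint footprints, and put $\zeta^l=\zeta(\pi_l)$. By (13),

$$\Big\|\psi\Big(\sum_l\zeta^l\Big)-\sum_l\psi(\zeta^l)\Big\|\le\sum_{l<l'}\|\zeta^l\odot\zeta^{l'}\|\le\tau q^{O(1)}.$$

So $\sum_l\zeta^l$ solves the first equation of (14), for the input $\sum_l\pi_l$, up to a residual of norm $\tau q^{O(1)}$. Since $\psi$ is Lipschitz, substitution through the $T$ layers shows that it is within $\tau q^{O(1)}$ of the exact solution. Also $|\langle\pi_l,\pi_{l'}\rangle|=O(\tau q^4)$ for $l\ne l'$. For a large enough constant $c$ we conclude that

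$$\Big\|y\Big(\sum_l\pi_l\Big)-\sum_ly(\pi_l)\Big\|\le\frac1q,\qquad\bigg|\,\Big\|\sum_l\pi_l\Big\|^2-\sum_l\|\pi_l\|^2\bigg|\le\frac1q.\tag{15}$$

*Step 4: the procedure.* List all pieces, of which there are at most $wq^{O(q)}$, and run a forward pass on each. The *type* of a piece consists of its size, together with $\|\pi\|^2$ and the coordinates of $y(\pi)$ rounded down to multiples of $q^{-2}$. There are $q^{O(1)}$ types.

For each type of size $s$, retain $qEG^s+1$ pieces, or all of them if there are fewer. Form every sum of retained pieces of total size at most $q$, project it onto $\mathcal X$, and return the point of largest loss. There are $q^{O(s)}$ retained pieces of size $s$ and at most $2^q$ sequences of sizes. So there are $q^{O(q)}$ sums.

*Step 5: correctness.* The connected components of the atoms of $\xi$ split it into pieces with disjoint footprints. Suppose one of them, of size $s$, was not retained. The other footprints contain at most $qE$ indices, so they meet the footprints of at most $qEG^s$ pieces of size $s$. Some retained piece of the same type therefore avoids them all, and we substitute it.

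Repeating this produces one of the enumerated sums $\xi'$, still with disjoint footprints. Applying (15) to both $\xi$ and $\xi'$ gives

$$\|y(\xi')-y(\xi)\|=O(1/q),\qquad\|\xi'\|\le r+O(1/q).$$

Hence $\mathcal A(\Pi_{\mathcal X}\xi')\ge\mathcal A(\xi)-O(1/q)$, and (12) gives the claimed gap. The last statement follows from Theorem 4 with $q,N=O(\epsilon^{-4})$. ∎

### Proof of Theorem 6

All instances have $\Phi(x)=x$, $\Theta=[0,\bar\theta]$ and $\mathcal R(\theta)=\varsigma\theta$ for some slope $\varsigma\ne0$. If $\theta^\star$ is the minimizing endpoint, then

$$|\mathcal M'(\theta)|=\min\{|\varsigma|,\,2|\theta-\theta^\star|\}.$$

So an $\epsilon$-stationary point reveals the sign of $\varsigma$ whenever $\epsilon<\min\{|\varsigma|,\bar\theta\}$.

We use a standard consequence of the quasilinear PCP theorem (Dinur, 2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991). There are constants $D\ge1$ and $\lambda\in(0,1)$ with the following property. A 3SAT formula with $s$ clauses can be mapped in polynomial time to a rational $\nu\in[0,D]$ and a multigraph with $d\le s\operatorname{polylog}s$ vertices and degrees at most $D$. Its maximum cut $\mathrm{MC}$ is at least $\nu d$ if the formula is satisfiable, and at most $(\nu-\lambda)d$ otherwise. By padding, we may assume that $d$ is a large fourth power.

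*(a)* Let $\chi(x)=\mathrm{ELU}(-x)+x$. It vanishes for $x\le0$, and $x^2/2-x^3/6\le\chi(x)\le x^2/2$ for $x\ge0$. Put $\tau=\lambda/(2D)$ and $C_0=3D(1+1/\tau)$, and define

$$H(\eta)=\sum_{\text{edges }aa'}\big[\chi(\eta_a-\eta_{a'})+\chi(\eta_{a'}-\eta_a)\big]-C_0\sum_a\big[\chi(\eta_a-d^{-1/2})+\chi(-\eta_a-d^{-1/2})\big].$$

For $\|\eta\|\le1$, write $\eta=\bar\eta+e$, where $\bar\eta$ is the projection onto the cube. The edge sum is at most

$$\frac{1+\tau}2\sum_{aa'}(\bar\eta_a-\bar\eta_{a'})^2+(1+1/\tau)D\|e\|^2.$$

The subtracted penalty is at least $C_0\|e\|^2/3$, because $|e_a|\le1$. A convex quadratic attains its maximum over the cube at a vertex, so $H\le2(1+\tau)\mathrm{MC}/d$. At the vertex encoding a maximum cut,

$$H=\mathrm{MC}\cdot\chi(2d^{-1/2})\ge2(1-d^{-1/2})\,\mathrm{MC}/d.$$

Since $\mathrm{MC}\le Dd/2$, it follows that $|\max_{\mathcal X}H-2\,\mathrm{MC}/d|\le\lambda/2$ for large $d$, on both the ball and the cube.

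Take

$$\mathcal A(\eta,\theta)=d^{-1/4}\theta\,\big(H(\eta)-2\nu+\lambda\big),\qquad\bar\theta=d^{-1/4}.$$

The linear parts of $\chi$ cancel in pairs, so this is an ELU network with one hidden layer of $O(d)$ neurons and rational weights. Its hidden weights satisfy $\|W_0\|^2\le4D+2$. Its output weights are $O(d^{-1/2})$ each, so $\|Q_0\|=O(1)$. The function $\mathcal A$ is linear in $\theta$. Also $\nabla H$ is $O(1)$-Lipschitz, and $H$ and $\nabla H$ vanish at $0$. All the required constants are therefore $O(1)$.

The slope satisfies $|\varsigma|\ge\lambda d^{-1/4}/2$, and it is positive exactly when the formula is satisfiable. With $\epsilon=\lambda d^{-1/4}/4$, the supposed algorithm would decide 3SAT in time $2^{O(d^{1-c/4}\log d)}=2^{o(s)}$.

*(b)* Take $\chi(x)=\max\{x,0\}$ and $C_0=D$. The edge sum is at most $\sum|\bar\eta_a-\bar\eta_{a'}|+D\|e\|_1$, and the penalty equals $D\|e\|_1$. Hence $\max_{\mathcal X}H=2\,\mathrm{MC}/\sqrt d$. The network $\mathcal A=\theta(H/\sqrt d-2\nu+\lambda)$ with $\bar\theta=1$ has bounded weight norms and $|\varsigma|\ge\lambda$. So $\epsilon=\lambda/2$ decides satisfiability.

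*(c)* Return to the ELU version of $\chi$. Take $\bar\theta=1$ and

$$\mathcal A(\eta,\theta)=\theta\big(\chi(\langle v,\eta\rangle-\tfrac12)-\tfrac12\chi(\tfrac12)\big).$$

The slope is negative for $v=0$ and positive for a unit vector $v$. In both cases $|\varsigma|=\chi(1/2)/2>1/20$.

Fix the algorithm's randomness and consider its $Q$ queries when $v=0$. For a uniformly random unit vector $v$, each query satisfies $\langle v,\eta\rangle\ge1/2$ with probability at most $e^{-d/8}$, by the spherical cap bound. If none does, the two runs coincide. Success probability $2/3$ in both cases thus requires $Qe^{-d/8}\ge1/3$. ∎

### Proof of Theorem 7

Under these hypotheses $\mathcal R$ is $L$-smooth (Sinha et al., 2018, Lemma 1). Write the update direction as $\nabla\mathcal R+\xi+e$. Here $\xi$ is the mean-zero sampling error, and $e$ is the error from using $\hat\eta_i$ in place of the exact maximizers. Lemma 3 and strong concavity give

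$$\|e\|^2\le b:=2L_{\theta\eta}^2\,\mathcal E(m,n)/\mu.$$

By smoothness,

$$\mathcal R(\theta^{k+1})\le\mathcal R(\theta^k)-\gamma\Big(1-\frac{L\gamma}2\Big)\|\nabla\mathcal R\|^2-\gamma(1-L\gamma)\langle\nabla\mathcal R,\xi+e\rangle+\frac{L\gamma^2}2\|\xi+e\|^2.$$

Take conditional expectations, and use $L\gamma\le1$ and $2|\langle\nabla\mathcal R,e\rangle|\le\|\nabla\mathcal R\|^2+b$. This gives

$$\mathbb E\mathcal R(\theta^{k+1})\le\mathcal R(\theta^k)-\frac\gamma2\|\nabla\mathcal R(\theta^k)\|^2+\gamma b+L\gamma^2\sigma^2.$$

Summing bounds the average squared gradient by $2\Delta/(\gamma N)+2L\gamma\sigma^2+2b$. Substituting $\gamma$ finishes the proof. ∎
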